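\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title{\bf Sharp Penalty Calibration and Recovery of Canonical Layers in Identity-Tilted Deep Gaussian Processes}
\author{Claude}
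\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Gaussian process (DGP) can estimate a composition accurately and leave its layers undetermined. Zhu and Luo tilt each hidden layer toward the identity map. For penalty weights inside a window, they show that the fractional posterior keeps its rate while redundant layers approach the identity. They leave uniqueness and depth selection open. We first prove that, under their assumptions, the window has no upper end, and we give a localization radius for all weights in which neither term can be improved. We then treat an active layer. Suppose the truth is a generic H\"older function of a smooth, possibly nonlinear, $r$-dimensional feature, and the hidden layers have sufficiently smooth Mat\'ern priors. Under a geometric condition on the feature, a weight above the previously permitted range makes the active layer contract to a unique map, the conditional mean of the input given the feature. The regression function is still estimated at the $r$-dimensional minimax rate, without logarithmic loss. A self-calibrating version of the tilt achieves the same without knowledge of $r$, recovers $r$, and chooses consistently between one and two active layers.
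\end{abstract}

\noindent{\it Keywords: depth selection, Gaussian correlation inequality, Gaussian processes, identifiability, posterior contraction}

\section{Introduction}
Deep Gaussian processes (DGPs) are priors obtained by composing independent Gaussian process (GP) layers \citep{DL13}. Suitable versions estimate compositional regression functions at nearly minimax rates \citep{FS23,CR25}. Much less is known about the layers themselves. For a tuple $\theta=(f_1,\ldots,f_J)$, the data see only
\[
\C(\theta)=f_J\circ\cdots\circ f_1,
\]
and replacing $(f_j,f_{j+1})$ by $(S\circ f_j,f_{j+1}\circ S^{-1})$ does not change this map. Any choice among such tuples has to come from the prior.

\citet{ZL26} make this choice by multiplying the prior by $\exp\{-\sum_{j<J}\eta_{j,n}\|f_j-\id\|_p\}$. Their main result, Theorems 5.1 and 5.2 of that paper, assumes that the layers $J_0,\ldots,J$ approximate the truth at a rate $\epsilon_n$ and tolerate input errors of size $\tilde\epsilon_n$. If
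\begin{equation}\label{eq:window}
n\epsilon_n^2\lesssim\eta_{j,n}\lesssim n\epsilon_n^2/\tilde\epsilon_n,\qquad j<J_0,
\end{equation}
then the $\rho$-fractional posterior, $\rho<1$, contracts at rate $\epsilon_n$, and each redundant layer $j<J_0$ lies within a multiple of $n\epsilon_n^2/\eta_{j,n}$ of the identity. The penalty paid by an active layer $j\ge J_0$ must be $O(n\epsilon_n^2)$, and no limit is obtained for such a layer. The weights also require knowing which layers are redundant.

We improve this result in three ways.
\begin{itemize}[leftmargin=*]
\item \textbf{No upper constraint, and the sharp radius.} Under the same assumptions, Theorem~\ref{thm:general} preserves the rate for arbitrary weights on the redundant layers. For layers of regularity $\alpha$ on $\R^d$ it gives the radius
\[
n\epsilon_n^2/\eta_{j,n}+\eta_{j,n}^{-\alpha/(\alpha+d)},
\]
which also holds for the ordinary posterior $\rho=1$. Each of the two terms has a matching lower bound.
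\item \textbf{A unique limit for the active layer.} For two-layer truths, Theorem~\ref{thm:canonical} lets the active layer pay a penalty polynomially larger than $n\epsilon_n^2$. The minimax rate is preserved, and the layer contracts to an explicit canonical map.
\item \textbf{Automatic selection.} In Theorem~\ref{thm:adaptive} the weight depends on the numerical rank of the layer it penalizes. One prior then adapts to the feature dimension, recovers it, and sends the last hidden layer to the identity exactly when the truth has no lower-dimensional feature.
\end{itemize}

\paragraph{Related Literature.}
The closest work is \citet{ZL26}, from which we take the model, the tilt and the general assumptions. The DGP contraction theory of \citet{FS23} and \citet{CR25} concerns the composition only. Structure recovery has been studied for single GPs with a linear input map. \citet{JT21} prove variable selection consistency, and \citet{OBL24} recover a central subspace of known dimension. From \citet{JT21} we borrow two ideas: assuming that the truth is no smoother than stated, and excluding surplus dimensions by an upper bound on prior mass, a method that goes back to \citet{Cas08}. In our setting the input map is an unrestricted nonlinear Gaussian layer, which is almost surely not of reduced rank.

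The canonical layer is the inverse regression map of \citet{Li91}, and its defining property is related to the self-consistency of principal curves \citep{HS89}. \citet{WM24} use inverse regression to construct estimators in a nonlinear single-variable model. Our roughness assumption is a local form of self-similarity \citep{GN10}, and our numerical rank is a thresholded form of the Jacobian rank considered by \citet{Jac23}. The upper end of \eqref{eq:window} is removed with the Gaussian correlation inequality \citep{Roy14}. It is known that this inequality controls symmetric quasi-concave reweightings of a Gaussian law \citep{Sel22}, and it is a standard tool for prior mass bounds \citep{Nic23}. The device of replacing a smooth map by Taylor polynomials in order to use B\'ezout's theorem follows \citet{Yom83}.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model and notation. Section~\ref{sec:general} treats redundant layers. Section~\ref{sec:active} treats the active layer and the selection of depth, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

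\section{Model Definition and Preliminaries}\label{sec:setup}
\subsection{Deep Gaussian Processes and the Augmented Posterior}
The data $\D_n=\{(X_i,Y_i)\}_{i\le n}$ are i.i.d., with $X_i\sim\mu_X$ on a compact set $\X\subset\R^d$ and $Y_i\mid X_i\sim N(f^*(X_i),\sigma_0^2)$. The depth $J\ge2$ is fixed. Under the prior $\Pi$, the coordinates of the hidden layers $f_j:\R^d\to\R^d$, $j<J$, and the output layer $f_J:\R^d\to\R$ are independent, centered, continuous GPs.

Let $\tilde\X$ be a compact set whose interior contains $\X$, and let $\tilde\mu$ be a probability measure with support $\tilde\X$. For $1\le p<\infty$ put $\|f\|_p^p=\sum_i\int|f_i|^pd\tilde\mu$, where the sum runs over the coordinates of $f$. Let $\|f\|_\infty$ be the supremum over coordinates and over $\tilde\X$. For $0<\rho\le1$, the augmented prior and posterior are
\begin{equation}\label{eq:tilt}
\begin{aligned}
\tilde\Pi(d\theta)&\propto\exp\Big\{-\sum_{j<J}\eta_{j,n}\|f_j-\id\|_p\Big\}\Pi(d\theta),\\
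\tilde\Pi_\rho(d\theta\mid\D_n)&\propto p(\D_n\mid\C(\theta))^\rho\,\tilde\Pi(d\theta).
\end{aligned}
\end{equation}
The layers remain independent under $\tilde\Pi$. A statement holds \emph{with high posterior probability} if the expected posterior mass of its failure tends to zero.

\subsection{Function Spaces and Norms}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. We write $H^s$ for the Sobolev space and $\mathscr C^\beta=B^\beta_{\infty,\infty}$ for the H\"older--Zygmund space, which contains the usual H\"older class. For an integer $i$, $\|h\|_{C^i}$ is the largest operator norm on $\tilde\X$ of a derivative of order at most $i$. A Mat\'ern process of regularity $\alpha$ has reproducing kernel Hilbert space (RKHS) $H^{\alpha+d/2}(\R^d)$, with an equivalent norm, and its paths lie locally in $\mathscr C^{\alpha'}$ for all $\alpha'<\alpha$ \citep{VZ11}.

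For $\rho<1$ and $a_\rho=\rho(1-\rho)/(2\sigma_0^2)$, the R\'enyi divergence between the laws of the sample under $\C(\theta)$ and under $f^*$ is
\[
D_\rho(\theta)=-\frac{n}{1-\rho}\ln\int e^{-a_\rho(\C(\theta)-f^*)^2}d\mu_X .
\]
Let $\mathsf d(f,f')=\|\min(|f-f'|,1)\|_{\ell^2(\mu_X)}$. Since $-\ln z\ge1-z$, and $1-e^{-az}\ge(1-e^{-a})\min(z,1)$ for $z\ge0$,
\begin{equation}\label{eq:renyi}
D_\rho(\theta)\gtrsim n\,\mathsf d(\C(\theta),f^*)^2 .
\end{equation}
Thus $D_\rho(\theta)\lesssim n\epsilon_n^2$ gives the $\ell^2(\mu_X)$ rate $\epsilon_n$ once the output is clipped at any fixed level above $\sup|f^*|$. Throughout, $N_n=n\epsilon_n^2$. The constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$.

\section{Function-level Contraction and Layerwise Parsimony}\label{sec:general}
\subsection{General Theory}
We restate Assumptions 5.1--5.3 of \citet{ZL26}. Let $0<\tilde\epsilon_n\le\epsilon_n\to0$ and $N_n\to\infty$. The truth may depend on $n$ in this section.

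\begin{assumption}[Layerwise regularity]\label{a:layer}
There is $\alpha>0$ such that every coordinate $Z$ of a hidden layer satisfies $\ln\PP(\|Z\|_\infty<\epsilon)\gtrsim-\epsilon^{-d/\alpha}$ for $0<\epsilon\le1$. On $\tilde\X$, the identity agrees with an element of the RKHS of each hidden layer.
\end{assumption}

\begin{assumption}[Proxy regularity]\label{a:proxy}
We have $\sup_\X|f^*|\le1$ and $\tilde\epsilon_n^{-d/\alpha}\lesssim N_n$. There are uniformly bounded functions $f_n^*$ on $\tilde\X$ with $\|f^*-f_n^*\|_{\ell^2(\mu_X)}\le\epsilon_n$, and with $|f_n^*(x)-f_n^*(x')|\le\epsilon_n$ whenever $\max_i|x_i-x_i'|<\tilde\epsilon_n$.
\end{assumption}

\begin{assumption}[Prior mass]\label{a:mass}
For some $1\le J_0\le J$,
\[
\ln\Pi\Big(\|f_J\circ\cdots\circ f_{J_0}-f_n^*\|_\infty\le\epsilon_n,\ \ \eta_{j,n}\|f_j-\id\|_p\le N_n\text{ for }J_0\le j<J\Big)\gtrsim-N_n.
\]
\end{assumption}

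\begin{theorem}[Contraction and parsimony for all weights]\label{thm:general}
Let Assumptions \ref{a:layer}--\ref{a:mass} hold, and let the weights $\eta_{j,n}\ge0$, $j<J_0$, be arbitrary. For a sufficiently large $M$, the following hold with high posterior probability.
\begin{enumerate}[label=(\roman*)]
\item If $\rho<1$, then $D_\rho(\theta)\le MN_n$.
\item If $\rho\le1$, then every hidden layer with $\eta_{j,n}\ge1$ satisfies
\[
\|f_j-\id\|_p\le M\Big(N_n/\eta_{j,n}+\eta_{j,n}^{-\alpha/(\alpha+d)}\Big).
\]
\item Let $\rho\le1$, let the hidden layer $j$ be Mat\'ern of regularity $\alpha$, and let $\tilde\mu$ dominate a positive multiple of Lebesgue measure on some cube. If $\eta_{j,n}\gtrsim N_n^{1+\alpha/d}$, then
\[
M^{-1}\eta_{j,n}^{-\alpha/(\alpha+d)}\le\|f_j-\id\|_p\le M\eta_{j,n}^{-\alpha/(\alpha+d)}.
\]
\end{enumerate}
\end{theorem}

The upper end of \eqref{eq:window} arises from a mismatch of norms. Composition requires prior mass in a sup-norm neighborhood of the identity, whereas the tilt acts through $\|\cdot\|_p$. Lemma~\ref{lem:tilt} shows that the normalized tilt reduces the mass of any symmetric convex neighborhood by at most a fixed factor, whatever the weight.

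The redundant weights therefore need no tuning to $\epsilon_n$ or $\tilde\epsilon_n$: any $\eta_{j,n}\ge n$ preserves the rate and gives a vanishing radius. The radius obtained from \eqref{eq:window} is never below a multiple of $\tilde\epsilon_n$, while the radius in (ii) can be made arbitrarily small.

\subsection{Sharpness for Moderate Weights}
The two terms in (ii) balance at $\eta_{j,n}=N_n^{1+\alpha/d}$. Above that level, part (iii) gives the exact order for every truth. Below it, the first term is attained.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $J=p=2$ and $\rho<1$, with uniform measures on $\X=[-1,1]$ and $\tilde\X=[-2,2]$. Let $f_1$ be Mat\'ern of regularity $\alpha$, and let $f_2(y)=\xi y$ with $\xi\sim N(0,1)$. Put $\epsilon_n=n^{-\alpha/(2\alpha+1)}$ and suppose $N_n\ll\eta_{1,n}\le N_n^{1+\alpha}$. There is a sequence of truths satisfying Assumptions \ref{a:layer}--\ref{a:mass}, with $J_0=2$ and a constant multiple of $\epsilon_n$ as the rate, for which $\|f_1-\id\|_2>N_n/\eta_{1,n}$ with high posterior probability.
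\end{proposition}

\section{Canonical Active Layers and Depth Selection}\label{sec:active}
\subsection{Compositional Truths and the Canonical Layer}

\begin{assumption}[Design and priors]\label{a:design}
The set $\X$ is convex with nonempty interior, and $\mu_X$ has a density bounded above and away from zero on $\X$. The measure $\tilde\mu$ is uniform on a cube $\tilde\X$, and $p=2$. The hidden layers are Mat\'ern of regularity $\alpha$, and the output layer is Mat\'ern of regularity $\beta$.
\end{assumption}

\begin{assumption}[Composition]\label{a:comp}
On $\X$ we have $f^*=g^*\circ\phi$. Here $V\subset\R^d$ is a subspace of dimension $r$ with $1\le r<2\beta$, the map $\phi:\R^d\to V$ is $C^\infty$, and $g^*\in\mathscr C^\beta(V)$. In addition:
\begin{enumerate}[label=(\alph*)]
\item $D\phi$ has rank $r$ on $\X$, and any two points of a fiber $\X\cap\phi^{-1}(y)$ are joined within it by a Lipschitz path of uniformly bounded length.
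\item For $U$ uniform on $\X$, we have $\EE[U\mid\phi(U)]=\phi(U)+\gamma(\phi(U))$ for a bounded Lipschitz map $\gamma:V\to V^\perp$.
\end{enumerate}
\end{assumption}

Condition (b) says that the centers of mass of the fibers form a Lipschitz graph over some subspace. The feature is defined only up to reparametrization, and we have chosen it to be the coordinate of that graph. Let $P$ be the orthogonal projection onto $V$.

\begin{definition}[Canonical layers]
Put $f^\dagger=\phi+\gamma\circ\phi$ on $\X$, $f^\dagger=\id$ on $\tilde\X\setminus\X$, and $g^\dagger=g^*\circ P$.
\end{definition}

Then $g^\dagger\circ f^\dagger=f^*$ on $\X$. As a conditional expectation, $f^\dagger$ is the unique minimizer of $\|f-\id\|_2$, up to null sets, among maps that are constant on the fibers. If $r=d$, the fibers are points and $f^\dagger=\id$. If $r<d$, the set $f^\dagger(\X)$ is null, so $\|f^\dagger-\id\|_2>0$.

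\begin{example}[Linear features]
If $\X$ is a centered ball and $\phi=P$, then $f^\dagger=P$ on $\X$. For the geometry of Corollary 5.4 of \citet{ZL26}, where $\X=[-1,1]^2$ and the feature is $\bar x=(x_1+x_2)/2$, symmetry gives $f^\dagger(x)=(\bar x,\bar x)$ on $\X$.
\end{example}

\begin{example}[Nonlinear features]
Let $\X$ be a centered ball, and let $\Psi=\id+av$, where $v$ is smooth with compact support in the interior of $\X$ and $a$ is small. The fibers of $P\Psi$ are images of convex sets under $\Psi^{-1}$, so (a) holds. Integrating over these fibers gives $\EE[U\mid P\Psi(U)=y]=y+\zeta(y)$, where $\zeta$ is smooth, is compactly supported in the interior of $P\X$, and has derivative $O(a)$. Thus $S=\id+P\zeta$ is a diffeomorphism of $V$, and $\phi=S\circ P\Psi$ satisfies (b).
\end{example}

If $g^*$ were very smooth, it could itself be absorbed into the hidden layer. The next assumption excludes this by requiring that the link is nowhere smoother than $\beta$.

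\begin{assumption}[Roughness]\label{a:rough}
For every integer $m\ge1$ and every $b>\beta$ there is $c>0$ with the following property. If $[x,x+u]\subset\X$, $|u|\le c$ and $|D\phi(x)u|\ge|u|^{3/2}$, then every polynomial $\pi$ of degree less than $m$ satisfies
\begin{equation}\label{eq:rough}
\int_0^1\min\{|f^*(x+su)-\pi(s)|,1\}\,ds\ge c\,|D\phi(x)u|^b .
\end{equation}
\end{assumption}

This condition is generic, in the following sense.

\begin{proposition}\label{prop:generic}
There is a random function $G$, with values in a bounded subset of $\mathscr C^\beta(V)$, such that for every smooth $\phi$, every $g_0\in\mathscr C^\beta(V)$ and every $a\in(0,1]$, the truth $(g_0+aG)\circ\phi$ satisfies Assumption~\ref{a:rough} almost surely.
\end{proposition}

\subsection{Contraction to the Canonical Layer}
For the rest of this section, $\epsilon_n=n^{-\beta/(2\beta+r)}$ is the minimax rate for a $\beta$-smooth function of $r$ variables \citep{Sto82}, so that $N_n=n^{r/(2\beta+r)}$. Choose
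\begin{equation}\label{eq:schedule}
1\ll\lambda_n\le n^{1/\{(2\beta+1)(2\alpha+d)\}},\qquad\eta_{j,n}\ge n^{6d+12}\quad(j\le J-2).
\end{equation}
The \emph{numerical rank} $\rk_n(f)$ of a hidden layer is the largest $q\in\{0,\ldots,d\}$ such that, at some $x\in\X$, the matrix $Df(x)$ has $q$ singular values of size at least $n^{-1/\sqrt\alpha}$.

\begin{theorem}[Canonical layer recovery]\label{thm:canonical}
There is $\alpha_0=\alpha_0(d,\beta)$ with the following property. Let $\alpha\ge\alpha_0$ and $0<\rho<1$, let Assumptions \ref{a:design}--\ref{a:rough} and \eqref{eq:schedule} hold, and put $\eta_{J-1,n}=\lambda_nN_n$. For a sufficiently large $M$, with high posterior probability,
\begin{equation}\label{eq:conclusion}
\begin{gathered}
D_\rho(\theta)\le Mn\epsilon_n^2,\qquad\|f_{J-1}-f^\dagger\|_2\le M\lambda_n^{-1/2},\\
\rk_n(f_{J-1})=r,\qquad\|f_j-\id\|_\infty\le n^{-5}\quad(j\le J-2).
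\end{gathered}
\end{equation}
\end{theorem}

The prior here is exactly that of \citet{ZL26}, and every hidden layer now has a deterministic limit. The output layer is recovered on the inputs it receives. Indeed, $g^\dagger$ is H\"older continuous of order $1/2$, so \eqref{eq:renyi} and \eqref{eq:conclusion} give $\mathsf d(\C(\theta),g^\dagger\circ f_{J-1})\lesssim\lambda_n^{-1/4}$.

For $r<d$, the theorem lies outside the scope of Assumptions \ref{a:layer}--\ref{a:mass}. If they held at the rate $\epsilon_n$ with this weight, Theorem~\ref{thm:general}(ii) would force $f_{J-1}$ to the identity. The active layer pays a penalty of order $\lambda_nN_n$, so the usual prior mass argument yields only the rate $\lambda_n^{1/2}\epsilon_n$. We show that every layer retained by the posterior is nearly constant on the fibers of $\phi$. It must therefore pay the penalty of $f^\dagger$, up to $O(N_n)$, and this common amount cancels from the posterior.

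\subsection{Automatic Selection of Dimension and Depth}
The weight in Theorem~\ref{thm:canonical} depends on $r$. To remove this dependence, put $D_0=1+\operatorname{diam}\X$ and define
\begin{equation}\label{eq:self}
\eta_n(f)=\lambda_n\,n^{q(f)/(2\beta+q(f))},\qquad
q(f)=\begin{cases}\rk_n(f),&\|f-\id\|_2\le D_0,\\ d,&\text{otherwise.}\end{cases}
\end{equation}
Replacing $\eta_{J-1,n}$ by $\eta_n(f_{J-1})$ in \eqref{eq:tilt} gives a prior that involves neither the data nor any of $r$, $V$, $\phi$ and $g^*$.

\begin{theorem}[Self-calibrating tilt]\label{thm:adaptive}
Under the other hypotheses of Theorem~\ref{thm:canonical}, the conclusions \eqref{eq:conclusion} hold for the weight \eqref{eq:self}. In particular, with high posterior probability, the number of active layers
\[
1+\#\{j<J:\|f_j-\id\|_2>\lambda_n^{-1/4}\}
\]
equals $1$ if $r=d$ and equals $2$ if $r<d$.
\end{theorem}

When $\beta>d/2$, this one prior covers every $r\in\{1,\ldots,d\}$. The theorem also gives identifiability. Two representations of the same $f^*$ that satisfy Assumptions \ref{a:comp} and \ref{a:rough} generate the same posterior, so they have the same $r$ and the same $f^\dagger$.

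\section{Conclusion}\label{sec:conclusion}
\paragraph{Redundant and active layers.}
A redundant layer can be penalized arbitrarily strongly without affecting the function-level rate, and Theorem~\ref{thm:general} gives the resulting radius. For an active layer, a penalty moderately above $n\epsilon_n^2$ selects a unique representation and also preserves the rate.

\paragraph{Limitations.}
Section~\ref{sec:active} assumes $\rho<1$, a known $\beta>r/2$, and hidden layers smoother than a threshold $\alpha_0$ that we have not optimized. The layer rate is polynomial, with an exponent of order $1/\alpha$. For $r<d$ this order is correct, because $f^\dagger$ jumps across $\partial\X$; see the end of Appendix~\ref{app:active}. Our selection is between one and two active layers, with the earlier layers held at the identity by their weights. Selection among greater depths remains open.

\appendix
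\section{Preliminaries}
\subsection{Standard Inequalities}
Let $Z$ be a centered Gaussian element of a separable Banach space, with RKHS $\HH$ and RKHS unit ball $\HH_1$. The first three facts below can be found in \citet{Bog98}. The fourth is the theorem of \citet{Roy14}, which passes to Banach spaces by finite-dimensional approximation.
\begin{enumerate}[label=(G\arabic*)]
\item For $h\in\HH$, the law of $Z-h$ has density $\exp(-\xi-\|h\|_\HH^2/2)$ with respect to the law of $Z$, where $\xi\sim N(0,\|h\|_\HH^2)$ is jointly Gaussian with $Z$. Hence $\PP(Z-h\in K)\ge e^{-\|h\|_\HH^2/2}\,\PP(Z\in K)$ for symmetric Borel $K$.
\item Increasing the covariance of $Z$ does not increase the probability of a closed symmetric convex set.
\item If $\PP(Z\in K)\ge1/2$, then $\PP(Z\notin K+t\HH_1)\le e^{-t^2/2}$. An almost surely finite measurable seminorm of $Z$ has Gaussian tails.
\item $\PP(Z\in K\cap K')\ge\PP(Z\in K)\PP(Z\in K')$ for closed symmetric convex sets $K,K'$.
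\end{enumerate}

A \emph{$\delta$-cube} is a cell of the grid with mesh $\delta$. For such a cube $Q$, let $Q^*$ be the closed concentric cube of side $3\delta$. Let $\osc(g,Q)$ be the sup-norm distance on $Q^*$ from $g$ to the polynomials of degree at most $m_0=\lceil\beta+d/2\rceil$. For $\delta\le1$ and $0<\beta'\le\beta$,
\begin{equation}\label{eq:osc}
\osc(g,Q)\lesssim\delta^{\beta'}\|g\|_{\mathscr C^{\beta'}},\qquad
\sum_Q\osc(g,Q)^2\lesssim\delta^{2\beta}\|g\|^2_{H^{\beta+d/2}(\R^d)}.
\end{equation}
The first bound is standard. For the second, Sobolev embedding, the Bramble--Hilbert lemma \citep{DS80} and scaling bound $\osc(g,Q)$ by a multiple of $\delta^\beta$ times the $H^{\beta+d/2}(Q^*)$ seminorm. The cubes $Q^*$ have bounded overlap, so the squares can be summed.

When $\tilde\X$ is a cube, we also use the Gagliardo--Nirenberg inequalities
\begin{equation}\label{eq:GN}
\|h\|_{C^1}^2\lesssim\|h\|_\infty\|h\|_{C^2},\qquad
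\|h\|_{C^i}\lesssim\|h\|_2^{1-\vartheta}\|h\|_{C^{i'}}^\vartheta,\quad\vartheta=\frac{2i+d}{2i'+d},\quad0\le i<i'.
\end{equation}

\subsection{Small Ball Probabilities}
\begin{lemma}[Lower bound on thin sets]\label{lem:thin}
Let $Z$ be Mat\'ern of regularity $\beta$, let $g\in\mathscr C^\beta(\R^d)$, and let $k\ge1$ and $1\le r\le d$. Suppose that for every $\delta\in[1/k,1]$, the compact set $S$ can be covered by $C_0\delta^{-r}$ balls of radius $\delta$. Then
\[
\PP\big(\sup\nolimits_S|Z-g|\le Ck^{-\beta}\big)\ge e^{-Ck^r},
\]
where $C$ depends on $S$ and $k$ only through $C_0$.
\end{lemma}
\begin{proof}
Take a sufficiently regular, compactly supported wavelet basis $(e_{l,z})_{l\ge0,z}$, normalized to be a Riesz basis of $H^{\beta+d/2}$ \citep[Chapter 4]{GN16}. Then $|\sum_zc_ze_{l,z}|\lesssim2^{-l\beta}\sup_z|c_z|$, and $g$ has bounded coefficients. Let $I_l$ index the wavelets of level $l$ whose support meets $S$, and let $l_0=\lfloor\log_2k\rfloor$. We have $\#I_l\lesssim2^{lr}$ for $l\le l_0$, and $\#I_l\lesssim k^r2^{d(l-l_0)}$ for $l>l_0$.

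Keep only the terms of $g$ with $l\le l_0$ and $z\in I_l$. The resulting function has squared RKHS norm $O(k^r)$ and is within $O(k^{-\beta})$ of $g$ on $S$. By (G1), it remains to treat $g=0$. The Riesz property shows that the covariance of $Z$ is dominated by that of a constant multiple of $\sum\xi_{l,z}e_{l,z}$, with independent standard normal coefficients. By (G2), we may work with this series.

Put $a_l=2^{2\beta(l-l_0)}$ for $l\le l_0$ and $a_l=2^{\beta(l-l_0)/2}$ for $l>l_0$. If $|\xi_{l,z}|\le a_l$ for all $l$ and all $z\in I_l$, the series is $O(\sum_l2^{-l\beta}a_l)=O(k^{-\beta})$ on $S$. The negative logarithm of the probability of this event is at most a multiple of
\[
\sum_{l\le l_0}2^{lr}(1+l_0-l)+\sum_{l>l_0}k^r2^{d(l-l_0)}e^{-a_l^2/2}\lesssim k^r.\qedhere
\]
\end{proof}

Taking $r=d$ and $g=0$ recovers the known fact that Mat\'ern layers satisfy the small ball bound in Assumption~\ref{a:layer}. For the next lemma, fix $\psi\in C_c^\infty((-1,2)^q)$ with $\psi=1$ on $[0,1]^q$.

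\begin{lemma}[Upper bound along a map]\label{lem:anti}
Let $Z=a\sum_{z\in\mathbb Z^q}\xi_z\psi(\cdot/\delta-z)+Z'$ with $0<a\le1$. Assume that the $\xi_z$ and $Z'$ are independent, and that each $\xi_z$ has a density bounded by $1/2$. Let $E$ be a set of finite positive Lebesgue measure, and let $h:E\to\R^q$ be bounded and measurable, with $|h^{-1}(Q)|\le|E|/R$ for every $\delta$-cube $Q$. There is $c=c(q)>0$ such that, for every measurable $F$,
\[
\PP\Big(\int_E\min\{|Z\circ h-F|,1\}\le ca|E|\Big)\le e^{-cR}.
\]
For every $\delta\le1$, a Mat\'ern process of regularity $\beta$ on $\R^q$ has such a representation in law, with $a\asymp\delta^\beta$.
\end{lemma}
\begin{proof}
Let $E_z=h^{-1}(\delta z+[0,\delta)^q)$. Choose a residue class $I$ modulo $3\mathbb Z^q$ with $v:=\sum_{z\in I}|E_z|\ge3^{-q}|E|$. Condition on $Z'$ and on all $\xi_z$ with $z\notin I$. The bumps indexed by $I$ have disjoint supports. Thus on $E_z$, $z\in I$, the function $Z\circ h-F$ equals $a\xi_z$ plus a fixed function.

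The variables $\int_{E_z}\min\{|Z\circ h-F|,a\}$, $z\in I$, are therefore independent and lie in $[0,a|E_z|]$. By the density bound, their means are at least $a|E_z|/2$. Hoeffding's inequality bounds the probability that their sum is at most $av/4$ by $\exp\{-v^2/(8\sum_I|E_z|^2)\}\le\exp(-3^{-q}R/8)$.

The map $(c_z)\mapsto\delta^\beta\sum_zc_z\psi(\cdot/\delta-z)$ is bounded from square-summable sequences into $H^{\beta+q/2}$. This is clear for $\delta=1$, and scaling makes the bound uniform in $\delta\le1$. If $a$ is a small multiple of $\delta^\beta$ and the $\xi_z$ are standard normal, the Mat\'ern covariance therefore dominates the covariance of the series. Take for $Z'$ an independent Gaussian process whose covariance is the difference.
\end{proof}

\subsection{Fractional Posterior Contraction}
We use the standard evidence bound \citep[see][]{BPY19} in a form that allows an unnormalized prior.

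\begin{lemma}\label{lem:post}
Let $\nu$ be a finite measure, which may depend on $n$, and let $N_n\to\infty$. Suppose $\nu(A_n)>0$, and that on $A_n$ we have $\|\C(\theta)-f^*\|_{\ell^2(\mu_X)}\le C_0\epsilon_n$ and $\sup_\X|\C(\theta)-f^*|\le C_0$. Under the prior proportional to $\nu$, the expected $\rho$-posterior mass of any measurable set $B_n$ is at most
\[
o(1)+\frac{e^{CN_n}}{\nu(A_n)}\int_{B_n}e^{-(1-\rho)D_\rho(\theta)}\nu(d\theta).
\]
Here $C$ depends only on $C_0$ and $\sigma_0$, and the integrand is read as $1$ when $\rho=1$.
\end{lemma}
\begin{proof}
Let $\Lambda(\theta)$ be the likelihood ratio against $f^*$. The $\nu$-average of $\ln\Lambda$ over $A_n$ is a sum of $n$ i.i.d.\ terms whose means and second moments are $O(\epsilon_n^2)$. By Chebyshev's inequality it exceeds $-CN_n$ with probability $1-O(1/N_n)$. On this event, Jensen's inequality gives $\int\Lambda^\rho d\nu\ge\nu(A_n)e^{-CN_n}$. For the numerator, use Fubini's theorem and $\EE\Lambda^\rho=e^{-(1-\rho)D_\rho}$.
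\end{proof}

\section{Proofs for Section \ref{sec:general}}
Let $\Gamma$ be the law under $\Pi$ of a hidden layer $f_j$, viewed in $C(\tilde\X;\R^d)$. Let $\kappa$ be the RKHS norm of $\id$ for this law.

\begin{lemma}[Bounds uniform in the weight]\label{lem:tilt}
For every weight $\eta\ge0$ on layer $j$ and every closed symmetric convex set $K$,
\[
\tilde\Pi(f_j-\id\in K)\ge e^{-\kappa^2/2}\,\Gamma(K),\qquad
\tilde\Pi(f_j-\id\notin K)\le e^{\kappa^2}\,\Gamma(K^c)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_\eta(du)\propto e^{-\eta\|u\|_p}\Gamma(du)$, a symmetric probability measure. By (G1), the law of $f_j-\id$ under $\tilde\Pi$ has density $e^{-\xi}/\int e^{-\xi}d\Gamma_\eta$ with respect to $\Gamma_\eta$, where $\xi\sim N(0,\kappa^2)$ under $\Gamma$.

Write $e^{-\eta\|u\|_p}=\int_0^\infty\mathbf 1\{\eta\|u\|_p\le s\}e^{-s}ds$ and apply (G4) to the Gaussian pair $(u,\xi)$. This gives $\Gamma_\eta(K)\ge\Gamma(K)$, and also $\Gamma_\eta(|\xi|\le t)\ge\Gamma(|\xi|\le t)$ for all $t$. By the latter bound and symmetry, for every real $a$,
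\[
1\le\int e^{-a\xi}d\Gamma_\eta=\int\cosh(a\xi)\,d\Gamma_\eta\le e^{a^2\kappa^2/2}.
\]
Symmetry also gives $\int_Ke^{-\xi}d\Gamma_\eta\ge\Gamma_\eta(K)\ge\Gamma(K)$, and the case $a=1$ yields the first claim. The second follows from the Cauchy--Schwarz inequality, the case $a=2$, and $\Gamma_\eta(K^c)\le\Gamma(K^c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We use the approximation event of \citet{ZL26}. Let $A_n$ be the event in Assumption~\ref{a:mass}, intersected with $\{\|f_j-\id\|_\infty\le\tilde\epsilon_n/J\text{ for all }j<J_0\}$. For large $n$, induction over the layers shows that on $A_n$ the first $J_0-1$ layers keep $\X$ inside $\tilde\X$, and together move each coordinate by less than $\tilde\epsilon_n$. Hence $|\C(\theta)-f_n^*|\le2\epsilon_n$ on $\X$, and $A_n$ is admissible in Lemma~\ref{lem:post}.

By Lemma~\ref{lem:tilt}, the constraint on each layer $j<J_0$ has $\tilde\Pi$-probability at least $\exp(-C\tilde\epsilon_n^{-d/\alpha})\ge e^{-CN_n}$, for any weight. For the other layers, the penalty on $A_n$ is at most $JN_n$ and the normalizing constants are at most one. Thus $\tilde\Pi(A_n)\ge e^{-CN_n}$, and Lemma~\ref{lem:post} proves (i). For all $\rho\le1$, the same lemma shows that a set has negligible posterior mass if its $\tilde\Pi$-probability is at most $e^{-C'N_n}$, for a sufficiently large $C'$.

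For (ii), write $\eta=\eta_{j,n}\ge1$ and $\varrho=\eta^{-\alpha/(\alpha+d)}$, so that $\eta\varrho=\varrho^{-d/\alpha}\ge1$. By (G1) and Assumption~\ref{a:layer}, the normalizing constant of layer $j$ satisfies
\begin{equation}\label{eq:norm}
\int e^{-\eta\|f_j-\id\|_p}d\Pi\ge e^{-d\eta\varrho}\,\Pi(\|f_j-\id\|_\infty\le\varrho)\ge e^{-C\eta\varrho}.
\end{equation}
Therefore, for all $z>0$,
\begin{equation}\label{eq:tail}
\tilde\Pi(\|f_j-\id\|_p>z/\eta+C\varrho)\le e^{-z}.
\end{equation}
Taking $z=C'N_n$ proves (ii).

In (iii) we have $\eta\varrho\gtrsim N_n$, so the upper bound follows from (ii). For the lower bound, apply Lemma~\ref{lem:anti} to the first coordinate of $f_j$ on the given cube, with $h=\id$, $F(x)=x_1$ and $\delta\asymp z^{1/\alpha}$. This gives $\Pi(\|f_j-\id\|_p\le z)\le\exp(-cz^{-d/\alpha})$ for small $z$. Together with \eqref{eq:norm},
\[
\tilde\Pi(\|f_j-\id\|_p\le\varrho/M)\le\exp\{-(cM^{d/\alpha}-C)\eta\varrho\}\le e^{-C'N_n}
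\]
when $M$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $\eta=\eta_{1,n}$ and $t=N_n/\eta$. Then $\epsilon_n\le t\to0$. Let $a=\epsilon_n/(2t)\le1/2$ and, for a large constant $M_0$, set
\[
f^*(x)=ax+M_0\epsilon_n=a(x+2M_0t).
\]
For large $n$, the assumptions hold at the rate $M_0\epsilon_n$, with $f_n^*(x)=ax$ and $\tilde\epsilon_n=\epsilon_n$. The constants below do not depend on $M_0$, once $n$ is large.

Let $\nu=e^{-\eta\|f_1-\id\|_2}\Pi$ and $A_n=\{\|f_1-\id-2M_0t\|_\infty\le\epsilon_n,\ |\xi-a|\le\epsilon_n\}$. On $A_n$ we have $\sup_\X|\C(\theta)-f^*|\le3\epsilon_n$, and the penalty is at most $(2M_0+1)N_n$. By (G1), $\nu(A_n)\ge\exp\{-(2M_0+C)N_n\}$.

Now suppose that $u=f_1-\id$ has $\|u\|_2\le t$. Then $\mu_X(|u|\le2t)\ge1/2$, and on that set $|\xi u|\le2t|\xi-a|+\epsilon_n$. We have
\[
\C(\theta)(x)-f^*(x)=\{(\xi-a)x-M_0\epsilon_n\}+\xi u(x).
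\]
For an absolute $c_0>0$, the affine function in braces has modulus at least $c_0(|\xi-a|+M_0\epsilon_n)$ on a set of $\mu_X$-measure at least $3/4$. Once $2t\le c_0$, the error is thus at least $(c_0M_0-1)\epsilon_n$ on a set of measure at least $1/4$. By \eqref{eq:renyi} and Lemma~\ref{lem:post}, the expected posterior mass of $\{\|u\|_2\le t\}$ is at most $o(1)+\exp\{(2M_0+C-cM_0^2)N_n\}$. This tends to zero for large $M_0$.
\end{proof}

\section{Proofs for Section \ref{sec:active}}\label{app:active}
\subsection{Proof of Proposition \ref{prop:generic}}
\begin{proof}
Identify $V$ with $\R^r$, and put $G(y)=\sum_{l\ge0}2^{-l\beta}\sum_{z\in\mathbb Z^r}\xi_{l,z}\psi(2^ly-z)$, with independent coefficients uniform on $[-1,1]$. The derivatives of order $i$ of the $l$th term are $O(2^{l(i-\beta)})$, so $G$ lies in a fixed ball of $\mathscr C^\beta$.

It suffices to treat one pair $(m,b)$, since countably many pairs imply the rest. Choose $\varkappa>0$ with $\beta(1+\varkappa)\le b$, and let $I(x,u,\pi)$ be the integral in \eqref{eq:rough}. If a coefficient of $\pi$ exceeds a large constant $C_1$ in modulus, then $|\pi|\ge\sup|f^*|+1$ on half of $[0,1]$ by the Remez inequality, and $I\ge1/2$. Let $\mathcal T_i$ be the set of remaining triples for which $[x,x+u]\subset\X$ and $|u|^{3/2}\le|D\phi(x)u|\in(2^{-i-1},2^{-i}]$.

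For a triple in $\mathcal T_i$, the velocity of $s\mapsto\phi(x+su)$ is $D\phi(x)u+O(2^{-4i/3})$. For large $i$, this curve therefore spends time $O(2^{i-l})$ in any cube of side $2^{-l}$. Apply Lemma~\ref{lem:anti} to the level $l=\lceil(1+\varkappa)i\rceil$ of $G$. It gives
\[
\PP\big(I(x,u,\pi)\le c2^{-l\beta}\big)\le\exp(-c2^{\varkappa i}).
\]
The function $I$ is H\"older continuous in the triple, with a nonrandom constant. A net in $\mathcal T_i$ with $2^{O(i)}$ points thus determines it within $c2^{-l\beta}/2$. By a union bound and the Borel--Cantelli lemma, almost surely $I\ge c2^{-l\beta}/2\gtrsim|D\phi(x)u|^b$ on $\mathcal T_i$ for all large $i$. Small $|u|$ forces $i$ to be large, which proves \eqref{eq:rough}.
\end{proof}

\subsection{Geometry of a Hidden Layer}
Write $h=f_{J-1}$ and $g=f_J$, and set
\[
k=n^{1/(2\beta+r)},\qquad L=n^{(d+5)/\alpha},\qquad\tau=n^{-1/\sqrt\alpha},\qquad\bar\alpha=\lceil\alpha\rceil-1.
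\]
Then $\epsilon_n=k^{-\beta}$, $N_n=k^r$ and $\lambda_n\ll L$. In an exponent, $O(1)$ denotes a nonnegative quantity bounded in terms of $(d,\beta)$ only, and in particular independently of $\alpha$. For any $K=K(d,\beta)$, all sufficiently large $\alpha$ satisfy
\begin{equation}\label{eq:scales}
L^K\le\tau^{-1},\qquad\tau^{-K}\le k.
\end{equation}
We use \eqref{eq:scales} finitely many times and choose $\alpha_0$ accordingly. With $\alpha$ fixed, we take $n$ large, so that constants and powers of $\ln n$ are smaller than any given positive power of $L$.

For a subspace $W$, put $\sigma_W(x)=\min\{|Dh(x)u|:u\in W,\ |u|=1\}$. The $q$th largest singular value of $Dh(x)$ is the maximum of $\sigma_W(x)$ over subspaces of dimension $q$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $\|h\|_{C^{\bar\alpha}}\le n$, $\dim W=q\ge1$ and $\sigma,\delta\ge n^{-2}$. For every $\delta$-cube $Q$,
\[
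\big|\{x\in\X:\sigma_W(x)\ge\sigma,\ h(x)\in Q\}\big|\le L^8(\delta/\sigma)^q.
\]
\end{lemma}
\begin{proof}
Cover $\X$ by balls of radius $n^{-4/(\bar\alpha-1)}$ centered in $\X$. For $\alpha\ge4$, $O(n^{8d/\alpha})=o(L^8)$ balls suffice. On the part of $\X$ in one ball, the Taylor polynomial $H$ of degree $\bar\alpha-1$ approximates both $h$ and $Dh$ within $O(n^{-3})$. At each point of the set in question, $H(x)\in Q^*$, and the least singular value of $DH(x)|_W$ is at least $\sigma/2$. By the Cauchy--Binet formula, some $q\times q$ minor of $DH(x)|_W$ has modulus at least $c\sigma^q$.

Fix the $q$ output coordinates that define such a minor, and fix a translate of $W$. On this translate, those coordinates of $H$ form a polynomial map $\R^q\to\R^q$. By B\'ezout's theorem, each value has at most $\bar\alpha^q$ preimages with nonzero Jacobian. The area formula then shows that the points with Jacobian at least $c\sigma^q$ in modulus, and with image in a given cube of side $3\delta$, have $q$-dimensional measure $O((\delta/\sigma)^q)$. Integrate over the translates that meet $\X$, and sum over minors and balls.
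\end{proof}

Put $\err=\min\{|g\circ h-f^*|,1\}$. Call the pair $(h,g)$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $\|h\|_{C^{\bar\alpha}}\le n$ and $\|h\|_{C^2}\le L$;
\item on $[-n,n]^d$ we have $g=g_0+g_1$, where $g_0$ has $\mathscr C^{\beta-1/\alpha}$ norm at most $L$ there, and $g_1$ has squared RKHS norm at most $LN_n$;
\item $\int_\X\err(x)\,dx\le L\epsilon_n$.
\end{enumerate}
Since $\beta>1/2$, we may assume $\beta-1/\alpha>1/2$. Then (R2) and Sobolev embedding show that on $[-n,n]^d$ the function $g$ is bounded by $n$, and is H\"older continuous of order $1/2$ with constant $n$.

The next lemma is the main step. It says that a regular hidden layer cannot be flat in a direction along which the feature varies.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\alpha\ge\alpha_0$, let $n$ be large, and let $(h,g)$ be regular. Let $x_0\in\X$ and $B=\{x\in\X:|x-x_0|\le L^{-4}\}$, and let $W$ be a subspace with $\dim W\ge r$. It is impossible that, at every $x\in B$, the minimum $\sigma_W(x)$ is less than $\tau$ and is attained at a unit vector $u$ with $|D\phi(x)u|\ge L^{-4}$.
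\end{lemma}
\begin{proof}
Suppose otherwise. Define the length $t$ and the tolerance $\omega$ by
\[
t^\beta=L^{4d+4\beta+7}\epsilon_n,\qquad\omega=L^{-4\beta-5}t^\beta=L^{4d+2}\epsilon_n.
\]
Thus $t=L^{O(1)}/k$. By \eqref{eq:scales}, $t\le\min\{k^{-1/2},L^{-9},\tau L^{-2}\}$.

\emph{Step 1: many segments have short images.}
By convexity, $B$ contains a ball of radius $cL^{-4}$. The $t$-cubes $T$ with $T^*\subset B$ therefore have total volume at least $cL^{-4d}$. For each such cube, let $\sigma_T$ and $u_T$ be the minimum and the assumed minimizer at its center. By (R1), for $x\in T^*$,
\begin{equation}\label{eq:local}
|Dh(x)u_T|\le\sigma_T+CLt,\qquad\sigma_W(x)\ge\sigma_T-CLt,\qquad|D\phi(x)u_T|\ge L^{-4}/2.
\end{equation}
By Fubini's theorem and (R3), $\sum_T\int_T\int_0^1\err(x+stu_T)\,ds\,dx\le3^dL\epsilon_n$. Hence, outside a set of volume $3^dL^{-4d-1}$, the points $x\in T$ satisfy
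\begin{equation}\label{eq:segment}
\int_0^1\err(x+stu_T)\,ds\le\omega.
\end{equation}
The numbers $\max(\sigma_T,L^2t)$ fall into $O(\ln n)$ dyadic classes. So there are $\sigma\in[L^2t,2\tau]$ and a set $E$ with $|E|\ge L^{-4d-1}$, whose points satisfy \eqref{eq:segment} and lie in cubes $T$ with
\begin{equation}\label{eq:class}
\sigma/2<\max(\sigma_T,L^2t)\le\sigma.
\end{equation}
Put $\delta=2\sigma t\in[n^{-2},1]$, and let $\mathcal Q$ be the family of $\delta$-cubes that meet $h(E)$. If $x\in E\cap T$ and $h(x)\in Q$, then \eqref{eq:local} shows that $h$ maps the segment $[x,x+tu_T]$ into $Q^*$. Also $Q^*\subset[-n,n]^d$, because $|h|\le L$.

\emph{Step 2: the output layer oscillates on every cube of $\mathcal Q$.}
Take $x$, $T$ and $Q$ as above, and let $\pi_Q$ be a polynomial attaining $\osc(g,Q)$. It is bounded by $2n$ on $Q^*$. By Markov's inequality for polynomials, its derivatives there are $O(n\delta^{-m_0})=O(n^{1+2m_0})$. Let $m=\lceil6(2\beta+d)(m_0+1)\rceil$, and require $\bar\alpha\ge m$. By the chain rule and (R1), the $m$th derivative of $s\mapsto\pi_Q(h(x+stu_T))$ is
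\[
O(n^{1+3m_0}t^m)=O(n^{1+3m_0}k^{-m/2})=O(n^{-2}).
\]
This function is thus within $\omega$ of a polynomial $\pi$ of degree less than $m$ on $[0,1]$.

By \eqref{eq:local}, $|D\phi(x)tu_T|\ge tL^{-4}/2\ge t^{3/2}$. We may therefore apply Assumption~\ref{a:rough} with $b=\beta+1/\alpha$. Using $t^{1/\alpha}\ge n^{-1/\alpha}\gg L^{-1}$ and \eqref{eq:segment}, we obtain
\[
3\omega\le c(tL^{-4}/2)^b\le\int_0^1\min\{|f^*(x+stu_T)-\pi(s)|,1\}\,ds\le2\omega+\osc(g,Q).
\]
On the other hand, \eqref{eq:osc} and \eqref{eq:scales} give $\osc(g_0,Q)\lesssim L\delta^{\beta-1/\alpha}\lesssim L^2\tau^\beta t^\beta=o(\omega)$. Hence $\osc(g_1,Q)\ge\omega/2$ for all $Q\in\mathcal Q$. The second bound in \eqref{eq:osc} now gives $\omega^2\,\#\mathcal Q\lesssim\delta^{2\beta}LN_n$, so
\begin{equation}\label{eq:count}
\#\mathcal Q\le L^{O(1)}\sigma^{2\beta}k^r.
\end{equation}

\emph{Step 3: the family $\mathcal Q$ is too large.}
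Since $\mathcal Q$ is nonempty, \eqref{eq:count} gives $\sigma\ge L^{-O(1)}k^{-r/(2\beta)}$. Because $r<2\beta$, this exceeds $2L^2t$ by \eqref{eq:scales}. Then \eqref{eq:class} forces $\sigma_T>\sigma/2$, and \eqref{eq:local} gives $\sigma_W\ge\sigma/4$ on $E$.

Apply Lemma~\ref{lem:spread} to an $r$-dimensional subspace of $W$. It yields $|E\cap h^{-1}(Q)|\le L^8(8t)^r$ for each $Q$. Therefore $\#\mathcal Q\ge L^{-O(1)}k^r$. Comparison with \eqref{eq:count} gives $\sigma\ge L^{-O(1)}$. This contradicts $\sigma\le2\tau$ and \eqref{eq:scales}.
\end{proof}

Let $\Delta=\|f^\dagger-\id\|_2$. By convexity $f^\dagger$ takes its values on $\X$ in $\X$, so $\Delta\le D_0-1$.

\begin{lemma}[Lower bound on the penalty]\label{lem:gap}
For $\alpha\ge\alpha_0$ and large $n$, every regular pair has $\rk_n(h)\ge r$. If moreover $\rk_n(h)=r$ and $\|h-\id\|_2\le D_0$, then
\[
\|h-\id\|_2\ge\Delta+\|h-f^\dagger\|_2^2/(2D_0)-C/L.
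\]
\end{lemma}
\begin{proof}
Fix $x_0\in\X$, let $B$ be as in Lemma~\ref{lem:rigid}, and put $W_0=(\ker D\phi(x_0))^\perp$. By Assumption~\ref{a:comp}(a) and compactness, $|D\phi(x)u|\ge c$ for all $x\in B$ and all unit vectors $u\in W_0$. Lemma~\ref{lem:rigid} gives $\sigma_{W_0}(x)\ge\tau$ for some $x\in B$. Thus $\rk_n(h)\ge r$.

If $r=d$, the second claim is immediate, since $f^\dagger=\id$. Let $r<d$ and $\rk_n(h)=r$. We show that
\begin{equation}\label{eq:flat}
|Dh(x_0)v|<2/L\quad\text{for every unit vector }v\in\ker D\phi(x_0).
\end{equation}
Suppose that $v$ violates this. Then $|Dh(x)v|\ge1/L$ on $B$. Put $W=W_0\oplus\R v$. As $\dim W=r+1$, we have $\sigma_W<\tau$ on $\X$. Let $u=u_0+av$, with $u_0\in W_0$, be a minimizer at a point $x\in B$. If $|u_0|<L^{-3}$, then $|a|\ge1/2$ and $|Dh(x)u|\ge1/(2L)-L^{-2}>\tau$, which is impossible. So $|u_0|\ge L^{-3}$, and
\[
|D\phi(x)u|\ge|D\phi(x_0)u_0|-CL^{-4}\ge cL^{-3}-CL^{-4}\ge L^{-4}.
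\]
This holds at every $x\in B$ and contradicts Lemma~\ref{lem:rigid}. Hence \eqref{eq:flat} holds for all $x_0\in\X$.

Integrating \eqref{eq:flat} along the paths of Assumption~\ref{a:comp}(a) shows that $h$ varies by $O(1/L)$ on each fiber. Thus $|h(U)-\EE[h(U)\mid\phi(U)]|\lesssim1/L$. The map $f^\dagger-\id$ vanishes off $\X$, and on $\X$ it is orthogonal to all square-integrable functions of $\phi$. Its inner product with $h-f^\dagger$ is therefore $O(1/L)$, and
\[
\|h-\id\|_2^2-\Delta^2\ge\|h-f^\dagger\|_2^2-C/L.
\]
Divide by $\|h-\id\|_2+\Delta$, which lies between $\Delta>0$ and $2D_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:canonical} and \ref{thm:adaptive}}
\begin{proof}
Let $\eta=\lambda_nN_n$. Let $\eta_n(h)$ denote either the constant $\eta$ or the weight \eqref{eq:self}. We use only two properties, common to both cases: the weight equals $\eta$ if $\|h-\id\|_2\le D_0$ and $\rk_n(h)=r$, and it is at least $\eta$ if $\|h-\id\|_2>D_0$. The prior is proportional to
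\[
\nu=e^{-\eta_n(h)\|h-\id\|_2}\,\nu_0,\qquad
\nu_0(d\theta)=\Pi(dh)\,\Pi(dg)\prod_{j\le J-2}\tilde\Pi(df_j),
\]
where $\nu_0$ is a probability measure.

\emph{Step 1: prior mass near the canonical tuple.}
Put $w=1/\lambda_n$, and let $\gamma_w$ be a mollification of $\gamma$ at scale $w$. Let $\chi_w$ be a smooth cutoff that equals one near $\X$, vanishes outside the $w$-neighborhood of $\X$, and has derivatives of order $i$ of size $O(w^{-i})$. Define
\[
h_w=\id+\chi_w\cdot(\phi+\gamma_w\circ\phi-\id)\quad\text{if }r<d,\qquad h_w=\id\quad\text{if }r=d.
\]
On $\X$ we have $g^\dagger\circ h_w=f^*$ and $|h_w-f^\dagger|\lesssim w$. There $Dh_w$ has rank $r$, and its $r$th singular value is bounded away from zero, since $PDh_w=D\phi$. Off $\X$, the map $h_w-\id$ is bounded and supported on a set of volume $O(w)$. For $r<d$ it follows that $\|h_w-\id\|_2^2\le\Delta^2+Cw$ with $\Delta>0$. In both cases, therefore, $\|h_w-\id\|_2\le\Delta+Cw$.

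The derivatives of order $i$ of $h_w-\id$ are $O(w^{-i})$. By interpolation and \eqref{eq:schedule}, the squared RKHS norm of $h_w|_{\tilde\X}$ is $O(\lambda_n^{2\alpha+d})=O(N_n)$. Let $S$ be the closed $1/k$-neighborhood of $h_w(\X)$, and define
\[
A_n=\Big\{\|f_j-\id\|_\infty\le n^{-2}\ (j\le J-2),\quad\|h-h_w\|_{C^1}\le n^{-1},\quad\sup\nolimits_S|g-g^\dagger|\le C\epsilon_n\Big\}.
\]

We bound the $\nu_0$-probabilities of these independent constraints. By Lemma~\ref{lem:tilt}, the first has probability at least $\exp(-Cn^{2d/\alpha})$, however large the weights are. By \eqref{eq:GN}, the centered $C^1$ ball of radius $n^{-1}$ contains $\{\|u\|_\infty\le n^{-4},\ \|u\|_{C^2}\le n\}$. By (G1) and (G3), the second constraint thus has probability at least $e^{-CN_n}\{\exp(-Cn^{4d/\alpha})-e^{-cn^2}\}$. The maps $\gamma_w$ are uniformly Lipschitz, so Lemma~\ref{lem:thin} applies to $S$ and gives probability at least $e^{-CN_n}$ for the third. Since $n^{4d/\alpha}\le L^4\le N_n$, we obtain $\nu_0(A_n)\ge e^{-CN_n}$.

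On $A_n$ we have $\rk_n(h)=r$ and $\|h-\id\|_2\le\Delta+Cw\le D_0$. As $\eta w=N_n$, this gives $\nu(A_n)\ge e^{-\eta\Delta-CN_n}$. Moreover $h_w$ is $O(\lambda_n)$-Lipschitz, so $f_{J-1}\circ\cdots\circ f_1$ is within $O(1/n)$ of $h_w$ on $\X$ and takes its values in $S$. Hence $\sup_\X|\C(\theta)-f^*|\lesssim\epsilon_n+n^{-1/2}\lesssim\epsilon_n$ on $A_n$. Lemma~\ref{lem:post} now gives
\begin{equation}\label{eq:master}
\EE\,\tilde\Pi_\rho(B_n\mid\D_n)\le o(1)+e^{\eta\Delta+CN_n}\int_{B_n}e^{-(1-\rho)D_\rho(\theta)}\,\nu(d\theta).
\end{equation}

\emph{Step 2: the pair $(h,g)$ is regular.}
Since $N_n\ll\eta\ll LN_n\le n$, a set can be discarded if the integral in \eqref{eq:master} is $O(e^{-cLN_n})$. The set $\{\|h-\id\|_2>D_0\}$ has $\nu$-mass at most $e^{-\eta\Delta-\eta}$, so it can be discarded as well.

By (G3), $\Pi(\|h\|_{C^{\bar\alpha}}>n)\le e^{-cn^2}$. Outside these two sets, \eqref{eq:GN} gives $\|h\|_{C^2}\lesssim n^{(d+4)/\alpha}=o(L)$. This proves (R1).

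The $\mathscr C^{\beta-1/\alpha}$ norm of $g$ on $[-n,n]^d$ is at most a multiple of the largest of $O(n^d)$ local norms. These are identically distributed and have Gaussian tails, so the norm is at most $L$ with probability at least $1/2$. By (G3), property (R2) fails with probability at most $e^{-LN_n/2}$.

Let $j\le J-2$ and $u=f_j-\id$, and assume $\alpha\ge d$. By \eqref{eq:tail} with $z=n$ and by \eqref{eq:schedule}, we have $\|u\|_2\lesssim n^{-3d-6}$ outside a set of probability $e^{-n}$. Apply the second bound of Lemma~\ref{lem:tilt} to the set of $n$-Lipschitz maps bounded by $n$. It gives $\|u\|_{C^1}\le n$ outside a set of probability $O(e^{-cn^2})$. By \eqref{eq:GN},
\[
\|f_j-\id\|_\infty\lesssim n^{-(5d+12)/(d+2)}=o(n^{-5}).
\]
With (R1) and (R2), this implies $\sup_\X|\C(\theta)-g\circ h|\lesssim n(Ln^{-5})^{1/2}\le n^{-1}$. Finally, by \eqref{eq:renyi} we may discard $\{\mathsf d(\C(\theta),f^*)>L^{1/2}\epsilon_n\}$. The design density is bounded below, so on what remains $\int_\X\err\lesssim L^{1/2}\epsilon_n$. This proves (R3).

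\emph{Step 3: the rank is $r$.}
Fix $h$ satisfying (R1) with $\rk_n(h)>r$. There are $x_0\in\X$ and a subspace $W$ of dimension $r+1$ with $\sigma_W(x_0)\ge\tau$. On $E=\{x\in\X:|x-x_0|\le\tau^3\}$ we have $\sigma_W\ge\tau/2$, and $|E|\gtrsim\tau^{3d}$. Put $\delta=\tau^{-(3d+2)/\beta}/k\le1$, so that
\[
\delta^\beta|E|\gtrsim\tau^{-2}\epsilon_n\gg L\epsilon_n.
\]
By Lemma~\ref{lem:spread} and \eqref{eq:scales}, the restriction $h|_E$ satisfies the hypothesis of Lemma~\ref{lem:anti} with
\[
R=|E|\,L^{-8}\{\tau/(2\delta)\}^{r+1}\ge\tau^{O(1)}k^{r+1}\ge LN_n.
\]
For this $h$, the prior probability that $g$ satisfies (R3) is therefore at most $e^{-cLN_n}$. Integrating over $h$ shows that the regular pairs with $\rk_n(h)>r$ can be discarded. Lemma~\ref{lem:gap} excludes $\rk_n(h)<r$.

\emph{Step 4: cancellation of the penalty.}
With high posterior probability, $\theta$ thus lies in the set $\mathcal G_n$ on which $(h,g)$ is regular, $\rk_n(h)=r$ and $\|h-\id\|_2\le D_0$. On $\mathcal G_n$ the weight equals $\eta$. Since $\eta/L\le N_n$, Lemma~\ref{lem:gap} gives
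\[
\eta_n(h)\|h-\id\|_2\ge\eta\Delta+\eta\|h-f^\dagger\|_2^2/(2D_0)-CN_n.
\]
Apply \eqref{eq:master} to
\[
B_n=\mathcal G_n\cap\big\{(1-\rho)D_\rho(\theta)+\eta\|h-f^\dagger\|_2^2/(2D_0)>M'N_n\big\}.
\]
The terms $\eta\Delta$ cancel, and the bound becomes $o(1)+e^{-(M'-C)N_n}$. For large $M'$ this tends to zero, which proves the first two assertions of \eqref{eq:conclusion}. Steps 2 and 3 proved the other two. The count of active layers follows because $\Delta=0$ when $r=d$, while $\Delta$ is a positive constant when $r<d$.
\end{proof}

\paragraph{The exponent of the layer rate.}
Let $r<d$. A line through an interior point of $\X$, in a direction of $V^\perp$, meets $\partial\X$ twice. At most one of these two points lies on the graph of $\gamma$, so $f^\dagger(x_0)\ne x_0$ for some $x_0\in\partial\X$. Within distance $c/L$ of $x_0$, both $\X$ and its complement have volume of order $L^{-d}$, and a layer satisfying (R1) varies by at most $2c$ there. Taking $c$ small gives $\|f_{J-1}-f^\dagger\|_2\gtrsim L^{-d/2}=n^{-d(d+5)/(2\alpha)}$ with high posterior probability. For the largest $\lambda_n$ allowed in \eqref{eq:schedule}, the upper and lower exponents are thus both of order $1/\alpha$.

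\end{document}
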